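\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{proofoutline}{\proof[Proof outline]}{\endproof}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\eps}{\varepsilon}

\title{Minimax Importance Sampling for Finite-Sum Optimization:\\
a Two-Thirds Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling schemes for stochastic gradient descent (SGD) are usually
designed to imitate an oracle that draws each example with probability
proportional to its gradient norm. We determine, up to universal constants, what
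the best possible choice of examples and weights achieves, and find that this
oracle is not optimal. For smooth non-convex sums whose terms have gradient norms
at most $\sigma_1,\dots,\sigma_N$, the minimax number of steps needed to reach
gradient norm $\eps$ is $\Theta(L\Delta\eps^{-2}M(\eps))$, for an explicit function
$M$ of the $\sigma_i$. The same function governs the convex and strongly convex
cases. The optimal scheme visits examples with small gradients at random, in
proportion to their norms, and examples with large gradients at regular intervals,
in proportion to the \emph{two-thirds power} of their norms. We give an adaptive
version, \emph{Stratis}, that stores only scalars, needs no bound on the gradients,
and competes with the best frequencies at every point of its trajectory. The lower
bound holds for every sequence of indices and stable step-sizes, even one chosen
with full knowledge of the functions. The upper bound extends to Langevin dynamics.
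\end{abstract}

\section{Introduction}
Many problems in machine learning and statistics ask for a minimizer, or a
stationary point, of a finite sum $f:\R^d\to\R$:
\begin{equation}
  f(x)=\sum_{i=1}^N f_i(x).
\end{equation}
Stochastic gradient descent \cite{RM} touches one term at a time:
\begin{equation}\label{sgd}
  x_{t+1}=x_t-\gamma_t\nabla f_{I_t}(x_t),\qquad \gamma_t\ge 0 .
\end{equation}
A \emph{sampling scheme} is a rule for choosing the indices $I_t$ and the weights
$\gamma_t$. Importance sampling draws $I_t$ from a distribution $p$ and takes
$\gamma_t$ proportional to $1/p_{I_t}$. The second moment of the resulting gradient
estimator,
\begin{equation}\label{oldcost}
  \sum_{i=1}^N\frac{1}{p_i}\norm{\nabla f_i(x_t)}^2,
\end{equation}
is smallest when $p_i\propto\norm{\nabla f_i(x_t)}$. These norms are too expensive
to compute at every step, so a long line of work tries to approximate the oracle
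that knows them \cite{ZZ,NSYD,BKL,ES,SRG}. In particular, El Hanchi and Stephens
\cite{ES} showed that stale gradient norms give sub-linear dynamic regret for the
costs \eqref{oldcost}. They also combined importance sampling with sampling without
replacement inside a mini-batch, and argued from experiments that the gradient norms
at the minimizer determine how much non-uniform sampling can gain.

Regret against this oracle is a proxy for a more basic question:
\emph{given the gradient norms, how fast can \eqref{sgd} be under the best sampling
scheme, and which scheme is it?} The oracle cannot be the whole answer, because
random reshuffling, which ignores the norms, eventually overtakes it \cite{MKR,SRG}.

In this work we answer the question. For norms $\sigma_1\ge\dots\ge\sigma_N$ and a
tolerance $\eta>0$, define
\begin{equation}\label{defM}
  M(\eta):=\min_{0\le k\le N}\Bigg\{\frac1\eta\Big(\sum_{i\le k}\sigma_i^{2/3}\Big)^{3/2}
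  +\frac1{\eta^2}\Big(\sum_{i>k}\sigma_i\Big)^2\Bigg\}.
\end{equation}
Let $L$ be the sum of the smoothness constants of the $f_i$. Table~\ref{main} gives
the minimax number of steps of \eqref{sgd}; Corollary~\ref{minimax} is the precise
statement.

\begin{table}[h]
\centering
\caption{Minimax number of steps over all sampling schemes, up to universal
constants. Here $\Delta$ bounds the initial gap, $D$ bounds the initial distance to
the minimizer $x^*$, and $\kappa=L/\mu$. In the last row the upper bound has an
additional term $(N+\kappa)\log(LD^2/\eps)$.}
\label{main}
\smallskip
\begin{tabular}{llll}\toprule
Class & $\norm{\nabla f_i(x)}\le\sigma_i$ & Goal & Steps\\\midrule
non-convex & for all $x$ & $\E\norm{\nabla f}^2\le\eps^2$ & $L\Delta\eps^{-2}\,M(\eps)$\\
convex & at $x^*$ & $\E f-f^*\le\eps$ & $LD^2\eps^{-1}\,M(\sqrt{L\eps})$\\
$\mu$-strongly convex & at $x^*$ & $\E f-f^*\le\eps$ & $\kappa\,M(\sqrt{L\eps})$\\\bottomrule
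\end{tabular}
\end{table}

The known guarantees have the same form, with $M(\eta)$ replaced by
$\norm{\sigma}_1^2/\eta^2$ for the variance-minimizing oracle, and by
$N\norm{\sigma}_2/\eta$ for reshuffling at high accuracy. Both are at least
$M(\eta)$, and both can be much larger. For $\sigma_i=i^{-2}$ they are of order
$1/\eta^2$ and $N/\eta$, while $M(\eta)$ is of order $1/\eta$. Our contributions are
the following:
\begin{itemize}
\item We identify the cost function that should replace \eqref{oldcost} once
successive draws are allowed to be dependent, and give a sampler that achieves it.
\item We show that the sampler can learn its frequencies from stale gradient norms.
In the non-convex case it is within a constant factor of the best frequencies at each
point of its trajectory (Theorem~\ref{thm:nc}). In the strongly convex case it
attains the last row of Table~\ref{main} without knowing $\sigma$
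(Theorem~\ref{thm:sc}).
\item We prove matching lower bounds for every sampling scheme (Theorem~\ref{thm:lb}).
\item We extend the upper bound to stochastic gradient Langevin dynamics (SGLD)
\cite{WT} (Theorem~\ref{thm:sgld}).
\end{itemize}

The lower bounds concern the update \eqref{sgd}. They are not oracle lower bounds:
methods that store gradient vectors \cite{SAGA,SPIDER} can be faster. They measure
what can be gained by changing only which example is used and how it is weighted.

\section{Related work}
Fixed importance distributions were analyzed in \cite{NSW,ZZ}, and the bandit
formulation was developed in \cite{NSYD,BKL,ES}. Stochastic reweighted gradient
descent \cite{SRG} turns the stale norms of \cite{ES} into a convergence guarantee
for strongly convex sums, with noise level $\norm{\sigma}_1^2$ and rate $1/T$. All of
these methods keep the estimator conditionally unbiased, which corresponds to $k=0$
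in \eqref{defM}. We take the use of stale norms from \cite{ES,SRG}, and the mixing
with smoothness-proportional frequencies from \cite{NSW}.

The literature on sampling without replacement mostly visits all examples equally
often. Upper bounds for reshuffling are given in \cite{MKR,KDSJ,Liu}, and
\cite{LMD} bounds the error of general orders through partial sums of gradient
errors. Our convex analysis uses the shifted minimizers of \cite{MKR}. The closest
non-uniform scheme is that of \cite{MKR2}, which splits each $f_i$ into a number of
copies set by its smoothness constant and shuffles the copies. Shuffling does not
space the copies of one example evenly, and even spacing is the source of the
exponent $2/3$. Orders computed from the gradient vectors \cite{GraB,KCY} improve on
reshuffling, with a constant that grows with the dimension.

On the side of lower bounds, Safran and Shamir \cite{SS} showed that reshuffling does
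not beat independent sampling before about $\kappa$ epochs. Formula \eqref{defM}
applies such a threshold to each example separately. Bounds for arbitrary
permutations appear in \cite{RLP,CLY}. They assume a constant step-size, equal
weights and one visit per epoch, so they exclude importance sampling. As in those
works, our hard instances let the excursions of some coordinates push another
coordinate away from the solution. The non-convex bounds of \cite{DS} concern SGD
with noise that the algorithm does not select. We know of no earlier lower bound that
depends on the whole profile of gradient norms and covers all schemes.

Placing one random point in each cell of a grid is classical stratified quadrature
\cite{Haber}. Treating large terms regularly and small terms rarely, or at random, is
familiar from multiple time-stepping \cite{TBM} and from Hamiltonian simulation
\cite{HW}. For SGLD, reshuffling is studied in \cite{SW}, and recent bias bounds for
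independent subsampling are in \cite{PW}. Evaluating the drift at random times is the
idea behind the randomized midpoint method \cite{SL}.

\section{Algorithm}\label{sec:alg}
We first explain the sampler and its cost function, then minimize that cost, and
finally discuss the implementation. Throughout, $\nabla f_i$ is $L_i$-Lipschitz, and
\[
  L:=\sum_{i=1}^N L_i,\qquad \tau:=\frac1{8L},\qquad
  a(x):=\big(\norm{\nabla f_i(x)}\big)_{i=1}^N .
\]

\subsection{High level ideas}
We group the steps of \eqref{sgd} into rounds. Each round imitates one step of
gradient descent of size $\tau$. A \emph{round with frequencies}
$b\in(0,\infty)^N$ is the following procedure.
\begin{enumerate}
\item For each $i$, put $\alpha_i:=\tau/b_i$, cut $[0,\infty)$ into cells of length
$\alpha_i$, and place one uniform point in each cell. All points are independent.
Those that fall in $[0,\tau)$ are the \emph{visit times} of $i$.
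\item Go through all visit times in increasing order. At a visit of $i$, set
$x\leftarrow x-\alpha_i\nabla f_i(x)$.
\end{enumerate}
Index $i$ is visited $b_i$ times on average. If $b=Bp$ for a distribution $p$, then
$\alpha_i=(\tau/B)/p_i$ is the usual importance weight, so increasing $B$ amounts to
decreasing the step-size. If all $b_i$ equal $1$, a round is an epoch of random
reshuffling.

Let $W_i(s)$ be $\alpha_i$ times the number of visits of $i$ in $[0,s)$. Only the
cell containing $s$ contributes randomness to $W_i(s)$. Hence, for $s\le\tau$,
\begin{equation}\label{Wfacts}
  \E W_i(s)=s,\qquad |W_i(s)-s|\le\alpha_i,\qquad
  \operatorname{Var}W_i(s)\le\alpha_i^2\min\{1,b_i\}=\tau^2\psi(b_i),
\end{equation}
where $\psi(b):=\min\{1/b,1/b^2\}$. This suggests the cost function
\begin{equation}\label{newcost}
  V(b,a):=\sum_{i=1}^N a_i^2\,\psi(b_i),
\end{equation}
with the convention $0\cdot\infty=0$. It agrees with \eqref{oldcost} on indices that
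are visited less than once per round, and is smaller on the others.

\subsection{Explicit form}
Let $a\in[0,\infty)^N$, with indices relabeled so that $a_1\ge\dots\ge a_N$. For a
budget $B>0$, define
\begin{equation}\label{defPsi}
  \Psi_B(a):=\min_{0\le k\le N}\Bigg\{\frac1{B^2}\Big(\sum_{i\le k}a_i^{2/3}\Big)^3
  +\frac1B\Big(\sum_{i>k}a_i\Big)^2\Bigg\}.
\end{equation}
This function is non-decreasing in $a$, and
\begin{equation}\label{scaling}
  \Psi_B/c^2\le\Psi_{cB}\le\Psi_B/c\qquad\text{for all }c\ge1 .
\end{equation}
The next lemma, proved in Appendix~\ref{app:alg}, shows that $\Psi_B$ is the least
cost at budget $B$ up to a constant, and that $M$ is its inverse.

\begin{lemma}\label{lem:alloc}
\textup{(a)} If $b\ge0$ and $\sum_i b_i\le B$, then $V(b,a)\ge\Psi_B(a)$.

\textup{(b)} Let $k$ attain the minimum in \eqref{defPsi}, and set, with $0/0=0$,
\begin{equation}\label{bstar}
  b^*_i(a,B):=\begin{cases}
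  B\,a_i^{2/3}\big/\sum_{j\le k}a_j^{2/3}&\text{if }i\le k,\\[2pt]
  B\,a_i\big/\sum_{j>k}a_j&\text{if }i>k.\end{cases}
\end{equation}
Then $\sum_i b_i^*\le2B$ and $V(b^*,a)\le\Psi_B(a)$.

\textup{(c)} For $\sigma\neq0$ we have
$\Psi_{M(\eta)}(\sigma)\le\eta^2\le\Psi_{M(\eta)/2}(\sigma)$. If
$\eta\le\norm\sigma_1/4$, then $M(\eta)\ge2$.
\end{lemma}

Given estimates $h_i$ of the gradient norms and a budget $B\ge1$, we use the
frequencies
\begin{equation}\label{freq}
  b_i(h,B):=b_i^*(h,B)+B\,L_i/L .
\end{equation}
They sum to at most $3B$. The second term ensures $\alpha_iL_i\le1/8$, and protects
against errors in $h$.

A \emph{stage} of \emph{Stratis} (for stratified importance sampling) first measures
$h:=a(x)$ at the current point, using $N$ steps of \eqref{sgd} with weight zero. It
then runs a number of rounds with frequencies $b(h,B)$. Section~\ref{sec:theory}
specifies the budgets and the numbers of rounds. When bounds $\sigma$ on the norms
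are known, one can use $b(\sigma,B)$ throughout and omit the measurements.

\subsection{Implementation details}
Computing \eqref{freq} takes one sort and two arrays of partial sums, so
$O(N\log N)$ operations per stage. At most $6B$ indices have $b_i>1/2$, and their
visit times are drawn directly. Each other index must appear once, with probability
$b_i$. To select these, we sample a Poisson process with intensities
$-\log(1-b_i)\le2b_i$ by binary search in their partial sums, and keep the distinct
indices. The expected overhead is $O(B\log(N+B))$ per round. Besides the iterate, the
algorithm stores $O(N+B)$ scalars in expectation, and no vectors.

\section{Theory}\label{sec:theory}
In this section we prove the upper bounds. Complete proofs are in
Appendix~\ref{app:theory}. The first assumption is always in force; the second is
used only where stated.

\begin{assumption}[Smoothness]\label{as:smooth}
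Each $\nabla f_i$ is $L_i$-Lipschitz, for known constants $L_i>0$.
\end{assumption}
\begin{assumption}[Convexity]\label{as:convex}
Each $f_i$ is convex, and $f$ has a minimizer $x^*$, with value $f^*$.
\end{assumption}

Consider one round, with visit times $s_1<\dots<s_m$ and indices $I_1,\dots,I_m$.
For fixed vectors $g_1,\dots,g_N$, define
\[
  e(s):=\sum_{i=1}^N\big(s-W_i(s)\big)g_i,\qquad
  \Lambda:=\sum_{j=1}^m\alpha_{I_j}L_{I_j},\qquad
  \mathcal E:=\sum_{j=1}^m\alpha_{I_j}L_{I_j}\norm{e(s_j)}^2 .
\]
The vector $e(s)$ is the displacement caused by sampling. The sum $\mathcal E$
records how much of it the visited functions see.

\begin{lemma}\label{lem:mom}
Suppose $b_i\ge L_i/L$ for all $i$, and let $V:=V(b,(\norm{g_i})_i)$. Then
$\E e(\tau)=0$, $\E\Lambda=1/8$, $\E[\Lambda W_i(\tau)]\le\tau/4$, and
\begin{equation}\label{moments}
  \E\norm{e(\tau)}^2\le\tau^2V,\qquad \E\mathcal E\le\tau^2V/4,\qquad
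  \E\big[\Lambda\norm{e(\tau)}^2\big]\le\tau^2V/4 .
\end{equation}
\end{lemma}

The next two lemmas say that a round behaves like a gradient step with noise of
variance $V$. Without convexity we use \emph{guarded} rounds: if $\Lambda>1/4$, which
is known before any gradient is evaluated, the round does nothing.

\begin{lemma}\label{lem:nc}
Suppose $b_i\ge L_i/L$ for all $i$. A guarded round from $x$ ends at a point $x^+$
with
\begin{align*}
  \E f(x^+)&\le f(x)-\tfrac\tau6\norm{\nabla f(x)}^2+2\tau V(b,a(x)),\\
  \E\norm{x^+-x}^2&\le8\tau^2\big(\norm{\nabla f(x)}^2+V(b,a(x))\big).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:cvx}
Suppose Assumption~\ref{as:convex} holds and $b_i\ge L_i/L$ for all $i$. An unguarded
round from $x$ ends at a point $x^+$ with
\[
  \E\norm{x^+-x^*}^2\le\norm{x-x^*}^2-\tfrac\tau5\big(f(x)-f^*\big)+3\tau^2V(b,a(x^*)).
\]
\end{lemma}

It remains to bound the price of computing the frequencies from stale norms.

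\begin{lemma}\label{lem:stale}
For all $a,h\in[0,\infty)^N$ and $B\ge1$,
\[
  V\big(b(h,B),a\big)\le36\,\Psi_B(a)+\frac{38L}B\sum_{i=1}^N\frac{(a_i-h_i)^2}{L_i}.
\]
\end{lemma}

We can now state the first main result. From here to the end of the section,
$x^0,x^1,\dots$ denote the points at which successive rounds start, and
$\Delta\ge f(x^0)-\inf f$.

\begin{theorem}\label{thm:nc}
Run Stratis with a budget $B\ge1$ and $\lceil\sqrt B/12\rceil$ guarded rounds per
stage. For every $K\ge1$,
\[
  \frac1K\sum_{k=0}^{K-1}\E\norm{\nabla f(x^k)}^2
  \le\frac{96L\Delta}K+\frac{912}K\sum_{k=0}^{K-1}\E\Psi_B\big(a(x^k)\big).
\]
The $K$ rounds use at most $N+K(3B+12N/\sqrt B)$ gradient evaluations in expectation.
\end{theorem}
\begin{proofoutline}
The error of the stale norms is controlled by the distance travelled during the
stage. Lemma~\ref{lem:nc} bounds this distance by the same quantities that we are
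trying to estimate. With the stated stage length, they can be absorbed into the
left-hand side.
\end{proofoutline}

By Lemma~\ref{lem:alloc}(a), the last sum is at most the total cost of an oracle that
sees all gradient norms before each round and picks the best frequencies of budget
$B$. This is the dynamic comparator of \cite{ES}, for the smaller cost
\eqref{newcost}. The guarantee is multiplicative, and it needs no bound on the
gradients. After the first pass, the measurements cost only a constant factor once
$B\ge N^{2/3}$.

Under strong convexity the stages can be much longer, and only the norms at the
minimizer matter. We use restarts with doubling budgets, as in \cite{HK}.

\begin{theorem}\label{thm:sc}
Suppose Assumption~\ref{as:convex} holds and $f$ is $\mu$-strongly convex. Run $J$
stages of Stratis with budgets satisfying $B_1\ge2500$ and
$B_j\le B_{j+1}\le2B_j$. In each stage, draw the number of unguarded rounds uniformly
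from $\{0,\dots,\lceil1280\kappa\rceil-1\}$. The final point $\hat x$ satisfies
\[
  \E f(\hat x)-f^*\le8^{-J}\Delta+\frac{144}L\,\Psi_{B_J}\big(a(x^*)\big).
\]
Stage $j$ uses $O(N+\kappa B_j)$ gradient evaluations in expectation.
\end{theorem}

Put $\sigma=a(x^*)$ and $T=\kappa B_J$. The second term is then a constant times
\begin{equation}\label{scrate}
  \min_{0\le k\le N}\Bigg\{\frac{L}{\mu^2T^2}\Big(\sum_{i\le k}\sigma_i^{2/3}\Big)^3
  +\frac1{\mu T}\Big(\sum_{i>k}\sigma_i\Big)^2\Bigg\}.
\end{equation}
The choice $k=0$ gives the rate of the variance-minimizing oracle. As $T$ grows, the
examples move from the second sum to the first.

\section{A lower bound for every sampling scheme}\label{sec:lb}
Call a trajectory of \eqref{sgd} \emph{admissible} if $0\le\gamma_t\le2/L_{I_t}$ for
all $t$. This is the usual stability range of a gradient step on $f_{I_t}$. Nothing
else is required. In particular, indices and weights may be biased, and may be chosen
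with full knowledge of $f_1,\dots,f_N$. The proofs for this section are in
Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb}
There is a universal constant $c>0$ with the following property. Let $L>0$ and
$\sigma_1\ge\dots\ge\sigma_N>0$, with $\sigma_1\le\sum_{i\ge2}\sigma_i$. In each case
below there are functions $f_1,\dots,f_N$ in dimension at most $N+1$, satisfying
Assumption~\ref{as:smooth} with $\sum_iL_i=L$, and a starting point $x_1$, with the
stated properties.

\textup{(a)} Let $\eps\le c\min\{\norm\sigma_1,\sqrt{L\Delta}\}$. Then
$a(x)\le\sigma$ for all $x$, and $f(x_1)-\inf f\le\Delta$. For every admissible
trajectory with at most $cL\Delta\eps^{-2}M(\eps)$ steps, every point $x$ of its
convex hull has $\norm{\nabla f(x)}>\eps$.

\textup{(b)} Let $\kappa=L/\mu\ge100$, $\sqrt{L\eps}\le c\norm\sigma_1$ and
$D\ge4\sqrt{\eps/\mu}$. Then the $f_i$ are convex, $f$ is $\mu$-strongly convex,
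$a(x^*)\le\sigma$, and $\norm{x_1-x^*}=D$. For every admissible trajectory with at
most $c\kappa M(\sqrt{L\eps})$ steps, every point $x$ of its convex hull has
$f(x)-f^*>\eps$.
\end{theorem}

The condition on $\sigma_1$ is satisfied by the gradient norms at any stationary
point, since the gradients sum to zero there.

\begin{proofoutline}
Write $x=(u,v)$ with $v\in\R$. Each $f_i$ is a multiple of one function $\Phi$, plus
a linear function of $u$. We choose $\Phi$ so that $v$ makes slow progress while $u$
is inside a thin tube, and is pushed back $24$ times faster while $u$ is outside. The
linear terms make each coordinate of $u$ drift upward, except at visits of its own
example. Staying in the tube therefore requires frequent visits to most examples, and
the number of visits needed is given by \eqref{defM}. A long step that starts in the
tube does not help, because returning takes a comparable time.
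\end{proofoutline}

For a class of problems, call \emph{minimax cost} the least $T$ for which some
randomized scheme meets the goal on every problem of the class, using an admissible
trajectory of expected length at most $T$ and returning a point of its convex hull.

\begin{corollary}\label{minimax}
Let $\sigma$ be as in Theorem~\ref{thm:lb}, and let $\eps$ be small enough, in the
sense that for a universal $c>0$:
\begin{itemize}
\item $\eps\le c\min\{\norm\sigma_1,\sqrt{L\Delta}\}$ in the non-convex case;
\item $\eps\le c\min\{\norm\sigma_1^2/L,\;LD^2\}$ in the convex case;
\item $\eps\le c\min\{\norm\sigma_1^2/L,\;\mu D^2\}$ and $\kappa\ge100$ in the
strongly convex case.
\end{itemize}
Then the minimax cost over problems with $\sum_iL_i=L$ is as in Table~\ref{main}.
\end{corollary}

Three features of this result should be kept in mind. The cost is minimax over the
ways of dividing $L$ among the terms, and a particular division may be easier. The
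dimension may be as large as $N+1$, and in low dimension schemes that use the
gradient vectors can do better \cite{GraB}. Finally, negative or arbitrarily large
weights are not covered.

\section{Extension to SGLD}
To sample from $\pi\propto e^{-f}$, we let the iterate follow a Brownian motion
between visits. That is, in an unguarded round we add an independent
$\mathcal N(0,2(s_j-s_{j-1})I)$ vector before the $j$-th step, where $s_0:=0$, and an
independent $\mathcal N(0,2(\tau-s_m)I)$ vector at the end. We write $\mathcal W_2$
for the 2-Wasserstein distance.

\begin{theorem}\label{thm:sgld}
Suppose that $f_i$ is $\mu_i$-strongly convex, where $\mu_i\ge0$ and
$\mu:=\sum_i\mu_i>0$. Let
$\sigma_i^2\ge\E_\pi\big[\norm{\nabla f_i}^2+\norm{\nabla^2f_i}_F^2/L\big]$ and
$B\ge1$. The law $\pi_K$ of the iterate after $K$ rounds with frequencies
$b(\sigma,B)$ satisfies
\[
  \mathcal W_2^2(\pi_K,\pi)\le e^{-K/(80\kappa)}\,\mathcal W_2^2(\pi_0,\pi)
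  +\frac{15}{\mu L}\,\Psi_B(\sigma).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sgld}. The bound includes the discretization error
and assumes no third derivatives. Since $\E_\pi\norm{x-x^*}^2\le d/\mu$, the choice
$\sigma_i=\norm{\nabla f_i(x^*)}+2L_i\sqrt{d/\mu}$ is always valid. We do not prove a
matching lower bound for sampling.

\section{Examples}
We report no numerical experiments. Instead, Table~\ref{zipf} evaluates the budget
that each family of frequencies needs to bring the cost below $\eta^2$, when the
norms follow a power law.

\begin{table}[h]
\centering
\caption{Steps per round for $\sigma_i=i^{-p}$ and $\eta\le1/4$, up to constants that
depend on $p$.}
\label{zipf}
\smallskip
\begin{tabular}{lccc}\toprule
Scheme & General & $1<p<3/2$ & $p>3/2$\\\midrule
Uniform, independent & $N\norm\sigma_2^2/\eta^2$ & $N/\eta^2$ & $N/\eta^2$\\
Variance-minimizing oracle & $\norm\sigma_1^2/\eta^2$ & $1/\eta^2$ & $1/\eta^2$\\
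Equal frequencies, evenly spaced & $N\norm\sigma_2/\eta$ & $N/\eta$ & $N/\eta$\\
Frequencies \eqref{freq} & $M(\eta)$ &
$\min\{\eta^{-2/(2p-1)},\,N^{3/2-p}/\eta\}$ & $1/\eta$\\\bottomrule
\end{tabular}
\end{table}

With independent draws, the decay of the norms affects only a prefactor. Under the
optimal scheme it changes the exponent. For $1<p<3/2$ and $\kappa\le T\le\kappa N$,
the error \eqref{scrate} decays like $T^{-(2p-1)}$, which takes every rate between
$1/T$ and $1/T^2$.

These results support the view of \cite{ES} that the gradient norms at the minimizer
determine the gain from non-uniform sampling. The ratio
$N\norm\sigma_2^2/\norm\sigma_1^2$ proposed there describes the gain over equal
frequencies while $k=0$ is optimal in \eqref{scrate}, and it is at most $N$. For large
$T$, the gain in error is $N^2\norm\sigma_2^2/(\sum_i\sigma_i^{2/3})^3$, which can be
of order $N^2$.

\section*{Broader Impact}
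This work is theoretical. It suggests a change to data loaders that needs only
gradient norms and smoothness bounds, and it limits the worst-case speed-up that any
data selection rule can offer to plain SGD. The constants in our proofs are not
optimized and should not be read as tuning advice.

\begin{thebibliography}{99}\footnotesize
\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 1951.
\bibitem{ZZ} P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. \emph{ICML}, 2015.
\bibitem{NSYD} H. Namkoong, A. Sinha, S. Yadlowsky, and J. Duchi. Adaptive sampling probabilities for non-smooth optimization. \emph{ICML}, 2017.
\bibitem{BKL} Z. Borsos, A. Krause, and K. Levy. Online variance reduction for stochastic optimization. \emph{COLT}, 2018.
\bibitem{ES} A. El Hanchi and D. Stephens. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. \emph{NeurIPS}, 2020.
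\bibitem{SRG} A. El Hanchi, D. Stephens, and C. Maddison. Stochastic reweighted gradient descent. \emph{ICML}, 2022. Earlier version: arXiv:2103.12293.
\bibitem{MKR} K. Mishchenko, A. Khaled, and P. Richt\'arik. Random reshuffling: simple analysis with vast improvements. \emph{NeurIPS}, 2020.
\bibitem{WT} M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}, 2011.
\bibitem{SAGA} A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. \emph{NeurIPS}, 2014.
\bibitem{SPIDER} C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{NSW} D. Needell, N. Srebro, and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. \emph{NeurIPS}, 2014.
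\bibitem{KDSJ} A. Koloskova, N. Doikov, S. Stich, and M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. \emph{ICML}, 2024.
\bibitem{Liu} Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.
\bibitem{LMD} Y. Lu, S. Y. Meng, and C. De Sa. A general analysis of example-selection for stochastic gradient descent. \emph{ICLR}, 2022.
\bibitem{MKR2} K. Mishchenko, A. Khaled, and P. Richt\'arik. Proximal and federated random reshuffling. \emph{ICML}, 2022.
\bibitem{GraB} Y. Lu, W. Guo, and C. De Sa. GraB: finding provably better data permutations than random reshuffling. \emph{NeurIPS}, 2022.
\bibitem{KCY} Y. Kim, J. Cha, and C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. \emph{ICML}, 2025.
\bibitem{SS} I. Safran and O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. \emph{NeurIPS}, 2021.
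\bibitem{RLP} S. Rajput, K. Lee, and D. Papailiopoulos. Permutation-based SGD: is random optimal? \emph{ICLR}, 2022.
\bibitem{CLY} J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. \emph{ICML}, 2023.
\bibitem{DS} Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{Haber} S. Haber. A modified Monte-Carlo quadrature. \emph{Math. Comp.}, 1966.
\bibitem{TBM} M. Tuckerman, B. Berne, and G. Martyna. Reversible multiple time scale molecular dynamics. \emph{J. Chem. Phys.}, 1992.
\bibitem{HW} M. Hagan and N. Wiebe. Composite quantum simulations. \emph{Quantum}, 2023.
\bibitem{SW} L. Shaw and P. Whalley. Random reshuffling for stochastic gradient Langevin dynamics. arXiv preprint, 2025.
\bibitem{PW} D. Paulin and P. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651, 2026.
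\bibitem{SL} R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.
\bibitem{HK} E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. \emph{JMLR}, 2014.
\end{thebibliography}

\appendix

\section{Algorithm}\label{app:alg}
\subsection{Proof of Lemma~\ref{lem:alloc}}
(a) Since $\psi$ is decreasing, sorting $b$ in decreasing order does not increase
$V(b,a)$. After sorting, let $k$ be the number of indices with $b_i\ge1$. The
H\"older and Cauchy--Schwarz inequalities give
\[
  \Big(\sum_{i\le k}a_i^{2/3}\Big)^3\le B^2\sum_{i\le k}\frac{a_i^2}{b_i^2},\qquad
  \Big(\sum_{i>k}a_i\Big)^2\le B\sum_{i>k}\frac{a_i^2}{b_i}.
\]
The two sums on the right add up to $V(b,a)$.

(b) Substitute \eqref{bstar} into \eqref{newcost}, using $\psi(b)\le1/b^2$ for
$i\le k$ and $\psi(b)\le1/b$ for $i>k$.

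(c) Let $X_k$ and $Y_k$ be the two terms in \eqref{defM}, so that
$\Psi_B(\sigma)=\eta^2\min_k\{X_k^2/B^2+Y_k/B\}$. For $B=M(\eta)$ and the minimizing
$k$ in \eqref{defM}, the expression in braces is at most $(X_k+Y_k)/B=1$. For
$B=M(\eta)/2$ it is at least $1$ for every $k$, because $\max\{X_k,Y_k\}\ge B$.
Finally, if $\eta\le\norm\sigma_1/4$, then for each $k$ either
$\sum_{i\le k}\sigma_i\ge2\eta$ or $\sum_{i>k}\sigma_i\ge2\eta$. Since
$(\sum_{i\le k}\sigma_i^{2/3})^{3/2}\ge\sum_{i\le k}\sigma_i$, we get $X_k+Y_k\ge2$.
\qed

\section{Theory}\label{app:theory}
Within a round, $y_j$ is the iterate before the $j$-th step. Thus $y_1=x$ and
$y_{m+1}=x^+$. We put $s_{m+1}:=\tau$.

\subsection{Proof of Lemma~\ref{lem:mom}}
The processes $W_i$ are independent, and $\Lambda=\sum_iL_iW_i(\tau)$. So
\eqref{Wfacts} gives $\E e(\tau)=0$, $\E\norm{e(\tau)}^2\le\tau^2V$ and
$\E\Lambda=\tau L=1/8$. It also gives
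\[
  \E[\Lambda W_i(\tau)]=L\tau^2+L_i\operatorname{Var}W_i(\tau)
  \le L\tau^2+L_i\tau^2/b_i\le2L\tau^2=\tau/4 .
\]
Now condition on the points of index $i$, and let $s\le\tau$ be determined by them.
The terms of $e(s)$ that belong to other indices remain independent and centered. The
$i$-th term has norm at most $\alpha_i\norm{g_i}$. Hence the conditional expectation
of $\norm{e(s)}^2$ is at most $\tau^2V+\alpha_i^2\norm{g_i}^2$.

Apply this at each visit time of $i$, or at $s=\tau$, and use $\E W_i(\tau)=\tau$. We
find that $\E\mathcal E$ and $\E[\Lambda\norm{e(\tau)}^2]$ are both at most
\begin{equation}\label{palm}
  \sum_i\tau L_i\big(\tau^2V+\alpha_i^2\norm{g_i}^2\big)\le2\tau L\cdot\tau^2V=\tau^2V/4 .
\end{equation}
Here we used $L_i\alpha_i^2\le L\tau^2\psi(b_i)$, which follows from
$L_i\le L\min\{1,b_i\}$. \qed

\subsection{Proof of Lemma~\ref{lem:nc}}
Take $g_i:=\nabla f_i(x)$, and write $g:=\nabla f(x)$ and $V:=V(b,a(x))$. By Markov's
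inequality, the event $A:=\{\Lambda\le1/4\}$ has probability at least $1/2$. On $A$,
for $1\le j\le m+1$,
\[
  y_j-x=-s_jg+e(s_j)-\sum_{l<j}\alpha_{I_l}\big(\nabla f_{I_l}(y_l)-g_{I_l}\big).
\]
The last sum has norm at most $Y:=\sum_{l\le m}\alpha_{I_l}L_{I_l}\norm{y_l-x}$. Take
norms, multiply by $\alpha_{I_j}L_{I_j}$ and sum over $j\le m$. With the
Cauchy--Schwarz inequality, this gives
$Y\le\Lambda\tau\norm g+\sqrt{\Lambda\mathcal E}+\Lambda Y$. Therefore
$Y\le\frac13\tau\norm g+\frac23\sqrt{\mathcal E}$ on $A$.

The case $j=m+1$ now shows that $x^+-x=-\tau g+\zeta$ on $A$, where
\[
  \norm\zeta^2\le\tfrac13\tau^2\norm g^2+Z,\qquad
  Z:=3\norm{e(\tau)}^2+\tfrac43\mathcal E .
\]
By Lemma~\ref{lem:mom}, $\E Z\le4\tau^2V$. Since $f$ is $L$-smooth and $L\le1/\tau$,
on $A$ we have
\[
  f(x^+)-f(x)\le\ip g{x^+-x}+\frac{\norm{x^+-x}^2}{2\tau}
  =-\frac\tau2\norm g^2+\frac{\norm\zeta^2}{2\tau}
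  \le-\frac\tau3\norm g^2+\frac Z{2\tau},
\]
and also $\norm{x^+-x}^2\le\frac83\tau^2\norm g^2+2Z$. Outside $A$ we have $x^+=x$.
Taking expectations proves both claims. \qed

\subsection{Proof of Lemma~\ref{lem:cvx}}
Take $g_i:=\nabla f_i(x^*)$ and $V:=V(b,a(x^*))$. Define
\[
  w_j:=y_j-x^*-e(s_j),\quad d_j:=\nabla f_{I_j}(y_j)-g_{I_j},\quad
  p_j:=\ip{d_j}{y_j-x^*},\quad P:=\sum_{j\le m}\alpha_{I_j}p_j .
\]
Since $\sum_ig_i=0$, we have $w_1=x-x^*$ and $w_{j+1}=w_j-\alpha_{I_j}d_j$.

\paragraph{Descent in terms of $P$.}
Co-coercivity gives $\norm{d_j}^2\le L_{I_j}p_j$. Hence
$\norm{w_j-w_1}\le\sqrt{\Lambda P}$ for all $j$. It also gives
$2\ip{d_j}{e(s_j)}\le p_j/2+2L_{I_j}\norm{e(s_j)}^2$ and
$\alpha_{I_j}\norm{d_j}^2\le p_j/8$. Expanding the square,
\[
  \norm{w_{j+1}}^2\le\norm{w_j}^2-\alpha_{I_j}p_j+2\alpha_{I_j}L_{I_j}\norm{e(s_j)}^2 ,
\]
so $\norm{w_{m+1}}^2\le\norm{w_1}^2-P+2\mathcal E$. Next,
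$x^+-x^*=w_{m+1}+e(\tau)$, and
\[
  2\ip{w_{m+1}}{e(\tau)}\le2\ip{w_1}{e(\tau)}+P/2+2\Lambda\norm{e(\tau)}^2 .
\]
The first term on the right has mean zero. By \eqref{moments},
\begin{equation}\label{descent}
  \E\norm{x^+-x^*}^2\le\norm{w_1}^2-\tfrac12\E P+2\tau^2V .
\end{equation}

\paragraph{A lower bound on $P$.}
Let $\mathcal D_i(y):=f_i(y)-f_i(x^*)-\ip{g_i}{y-x^*}$, so that
$\sum_i\mathcal D_i=f-f^*$. Each $\mathcal D_i$ is non-negative and $L_i$-smooth. Thus
$\norm{\nabla\mathcal D_i}^2\le2L_i\mathcal D_i$, and consequently
$\mathcal D_i(x)\le2\mathcal D_i(y)+L_i\norm{x-y}^2$ for all $y$. Convexity gives
$\mathcal D_{I_j}(y_j)\le p_j$. Therefore
\begin{equation}\label{transfer}
  \mathcal D_{I_j}(x)\le2p_j+L_{I_j}\norm{w_j-w_1+e(s_j)}^2 .
\end{equation}
Multiplying by $\alpha_{I_j}$ and summing gives
$\sum_iW_i(\tau)\mathcal D_i(x)\le2(1+\Lambda^2)P+2\mathcal E$. Since
$1-\Lambda/2\le1/(1+\Lambda^2)\le1$, it follows that
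\[
  P\ge\tfrac12(1-\Lambda/2)\sum_iW_i(\tau)\mathcal D_i(x)-\mathcal E .
\]
Lemma~\ref{lem:mom} now yields
$\E P\ge\frac7{16}\tau\sum_i\mathcal D_i(x)-\tau^2V/4$. Substituting into
\eqref{descent} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:stale}}
Let $\varrho:=\frac LB\sum_i(a_i-h_i)^2/L_i$. Start from
$a_i^2\le2h_i^2+2(a_i-h_i)^2$. Bound $\psi(b_i(h,B))$ by $\psi(b_i^*(h,B))$ in the
first term, and by $L/(BL_i)$ in the second. By Lemma~\ref{lem:alloc}(b),
\[
  V(b(h,B),a)\le2\Psi_B(h)+2\varrho .
\]
The same inequality holds with $a$ and $h$ exchanged. The frequencies $b(a,B)$ sum to
at most $3B$, so \eqref{scaling} and Lemma~\ref{lem:alloc}(a) give
\[
  \Psi_B(h)\le9\Psi_{3B}(h)\le9V(b(a,B),h)\le18\Psi_B(a)+18\varrho .
\]
Combining the two displays gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:nc}}
Let $R:=\lceil\sqrt B/12\rceil$, so that $R(R-1)\le2(R-1)^2\le B/72$. Let $b^k$ be the
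frequencies used in round $k$, and $\hat x^k$ the starting point of its stage. Define
\[
  \mathcal G:=\sum_{k<K}\E\norm{\nabla f(x^k)}^2,\quad
  \mathcal V:=\sum_{k<K}\E V(b^k,a(x^k)),\quad
  \mathcal P:=\sum_{k<K}\E\Psi_B(a(x^k)).
\]
These are finite, because a round has at most $3B+N$ steps, with
$\alpha_i\le1/(8L_i)$. By smoothness, the $i$-th stale norm is wrong by at most
$L_i\norm{x^k-\hat x^k}$. The Cauchy--Schwarz inequality within each stage, followed
by Lemma~\ref{lem:nc}, gives
\[
  \sum_{k<K}\E\norm{x^k-\hat x^k}^2
  \le\frac{R(R-1)}2\sum_{k<K}\E\norm{x^{k+1}-x^k}^2
  \le\frac B{144}\cdot\frac{\mathcal G+\mathcal V}{8L^2}.
\]
So Lemma~\ref{lem:stale} gives
$\mathcal V\le36\mathcal P+(\mathcal G+\mathcal V)/30$, and hence
$\mathcal V\le38\mathcal P+\mathcal G/24$. Summing the first inequality of
Lemma~\ref{lem:nc} over the rounds,
\[
  \frac\tau6\mathcal G\le\Delta+2\tau\mathcal V
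  \le\Delta+76\tau\mathcal P+\frac\tau{12}\mathcal G .
\]
Thus $\mathcal G\le96L\Delta+912\mathcal P$. There are $\lceil K/R\rceil$ measurements,
each of cost $N$, and each round costs at most $3B$ in expectation. \qed

\subsection{Proof of Theorem~\ref{thm:sc}}
Let $\sigma:=a(x^*)$. Suppose $x'$ is obtained from $x$ by a number of rounds drawn
uniformly from $\{0,\dots,R-1\}$, all with frequencies $b$. Summing
Lemma~\ref{lem:cvx} over $R$ rounds gives
\begin{equation}\label{stage}
  \E f(x')-f^*\le\frac{40L\norm{x-x^*}^2}R+\frac{2V(b,\sigma)}L .
\end{equation}
Consider a stage that starts at $x$, and let $\Delta_x:=f(x)-f^*$. Then
$\norm{x-x^*}^2\le2\Delta_x/\mu$, and $h=a(x)$ satisfies
\[
  \sum_i\frac{(\sigma_i-h_i)^2}{L_i}
  \le\sum_i\frac{\norm{\nabla\mathcal D_i(x)}^2}{L_i}\le2\Delta_x .
\]
With $R=\lceil1280\kappa\rceil$ and $B\ge2500$, Lemma~\ref{lem:stale} and
\eqref{stage} give
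\[
  \E f(x')-f^*\le\Big(\frac{80\kappa}R+\frac{152}B\Big)\Delta_x+\frac{72}L\Psi_B(\sigma)
  \le\frac{\Delta_x}8+\frac{72}L\Psi_B(\sigma).
\]
By \eqref{scaling}, $\Psi_{B_j}\le4\Psi_{B_{j+1}}$. The theorem follows by induction
on $J$, since $4\cdot144/8+72=144$. \qed

\section{A lower bound for every sampling scheme}\label{app:lb}
\subsection{Merging small examples}
The first lemma reduces both terms of \eqref{defPsi} to the two-thirds term.

\begin{lemma}\label{lem:merge}
Let $\sigma$ be as in Theorem~\ref{thm:lb}, and let $B\ge1$. There are a partition
$A_1,\dots,A_n$ of $[N]$, a number $\nu>0$, and numbers
$q_j\le\sum_{i\in A_j}\sigma_i$ with sum $Q$, such that
\begin{equation}\label{groups}
  \nu\le q_j\le Q/2\ \text{ for all }j,\qquad \sum_j(q_j/\nu)^{2/3}\ge B,
\end{equation}
and $\nu^2B\ge2^{-9}\Psi_B(\sigma)$.
\end{lemma}
\begin{proof}
Put $b_i:=\min\{\sigma_i/\nu,(\sigma_i/\nu)^{2/3}\}$, and choose $\nu$ so that
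$\sum_ib_i=8B$. Then $\sigma_i^2\psi(b_i)=\nu^2b_i$ for every $i$. By
Lemma~\ref{lem:alloc}(a) and \eqref{scaling},
$8B\nu^2=V(b,\sigma)\ge\Psi_{8B}(\sigma)\ge\Psi_B(\sigma)/64$.

If $b_1\ge B$, take the groups $\{1\}$ and $\{2,\dots,N\}$, with
$q_1=q_2=\sigma_1$.

Otherwise, make each $i$ with $\sigma_i\ge\nu$ a group of its own, with $q=\sigma_i$.
Pack the other indices greedily into groups whose sums lie in $[\nu,2\nu)$, and give
these groups $q=\nu$. The indices left over have sum less than $\nu$; add them to any
group. At this point $\sum_j(q_j/\nu)^{2/3}\ge(8B-1)/2\ge3B$, and every term is at
most $B$. Now lower the largest $q_j$ to the second largest. This gives $q_j\le Q/2$
for all $j$, and reduces the sum by at most $B$.
\end{proof}

\subsection{The cost of staying in a tube}
Let $q\in\R^n$, $\nu$ and $B\ge1$ satisfy \eqref{groups}. Let
$\mathbf e_1,\dots,\mathbf e_n$ be the standard basis, and put
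$z_j:=Q\mathbf e_j-q$. Then
\begin{equation}\label{zfacts}
  \sum_jq_jz_j=0,\qquad Q/2\le\norm{z_j}\le\sqrt2\,Q .
\end{equation}

\begin{lemma}\label{lem:tube}
Let $0<r\le\nu\sqrt B/4$. Consider any $T$ steps of the form
\begin{equation}\label{udyn}
  u_{t+1}=(1-\lambda_t\omega_t)u_t-\lambda_tz_{J_t},\qquad
  \lambda_t\in[0,2],\quad\omega_t\in[0,1/2],\quad J_t\in[n],
\end{equation}
from any starting point. Call step $t$ \emph{inside} if $\norm{u_t}\le r$, and
\emph{outside} otherwise. Let $H_{\rm in}$ and $H_{\rm out}$ be the sums of
$\lambda_t$ over the steps of each kind. Then
\[
  H_{\rm in}-24H_{\rm out}\le16T/B+20 .
\]
\end{lemma}
\begin{proof}
Put $\beta_j:=(q_j/\nu)^{2/3}\ge1$ and $\beta:=\sum_j\beta_j\ge\max\{B,n\}$. Note that
$Q\ge\nu\beta\ge4r$. Call an inside step \emph{long} if $\norm{u_{t+1}}>2r$, and
\emph{short} otherwise. Write $H_{\rm in}=H_{\rm long}+H_{\rm short}$ accordingly.

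\emph{Long steps.} Let $\phi_t$ be the projection of $\norm{u_t}$ onto the interval
$[r,Q]$. No inside step decreases $\phi_t$. For a long step, \eqref{zfacts} gives
\[
  \lambda_tQ/4\le\lambda_t\norm{\omega_tu_t+z_{J_t}}=\norm{u_{t+1}-u_t}
  \le\norm{u_{t+1}}+r\le3(\norm{u_{t+1}}-r).
\]
Since $r+\lambda_tQ/12\le Q$, this step increases $\phi_t$ by at least
$\lambda_tQ/12$. For an outside step,
\[
  \norm{u_{t+1}}\ge(1-\lambda_t\omega_t)\phi_t-\sqrt2\lambda_tQ\ge\phi_t-2\lambda_tQ,
\]
so $\phi_t$ decreases by at most $2\lambda_tQ$. The net change of $\phi_t$ over all
steps is at most $Q$. Hence $H_{\rm long}\le24H_{\rm out}+12$.

\emph{Short steps.} Fix $j$, and put $r_j:=q_j/\beta_j=\nu\sqrt{\beta_j}\le q_j$. The
$j$-th coordinate obeys
\[
  u_{t+1,j}-u_{t,j}=\lambda_t\big(q_j-\omega_tu_{t,j}-Q\,\mathbf 1\{J_t=j\}\big).
\]
Let $\bar u_{t,j}$ be its projection onto $[-r_j,r_j]$. If $J_t\ne j$, then
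$\bar u_{t,j}$ does not decrease. Indeed, the increment is non-negative when
$u_{t,j}\le r_j$, and otherwise
$u_{t+1,j}\ge(1-\lambda_t\omega_t)r_j+\lambda_tq_j\ge r_j$. So if $T_j$ steps have
$J_t=j$, the total variation of $\bar u_{\cdot,j}$ is at most $2r_j(2T_j+1)$.

Call step $t$ \emph{$j$-central} if $u_{t,j}$ and $u_{t+1,j}$ both lie in
$[-r_j,r_j]$. Such a step moves $\bar u_{\cdot,j}$ by at least $\lambda_tq_j/2$ in
absolute value. For $J_t=j$ this uses $Q-q_j\ge q_j$. The sum $H_j$ of $\lambda_t$
over $j$-central steps therefore satisfies $\beta_jH_j\le8T_j+4$.

For a short step $t$, sum over those $j$ for which the step is not $j$-central:
\[
  \nu^2\sum\beta_j=\sum r_j^2\le\norm{u_t}^2+\norm{u_{t+1}}^2\le5r^2\le\nu^2\beta/2 .
\]
So the $j$ for which it is $j$-central carry weight $\sum\beta_j\ge\beta/2$. It follows
that
\[
  \tfrac\beta2H_{\rm short}\le\sum_j\beta_jH_j\le8T+4n ,
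\]
and so $H_{\rm short}\le16T/B+8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
\paragraph{Common construction.}
It suffices to treat $L=1$. Indeed, replacing $f_i(x)$ by $f_i(Lx)/L$ multiplies the
smoothness and strong convexity constants by $L$, divides function values and
distances by $L$, and preserves gradient norms and admissibility.

Let $0<r\le2^{-10}\norm\sigma_1$, and put $B:=M(2^8r)/2$. By
Lemma~\ref{lem:alloc}(c), $B\ge1$ and $\Psi_B(\sigma)\ge2^{16}r^2$. Apply
Lemma~\ref{lem:merge} to $\sigma/2$. We obtain
$\nu^2B\ge2^{-11}\Psi_B(\sigma)\ge16r^2$, so Lemma~\ref{lem:tube} applies with this
$r$.

Let $\Phi$ be a $1$-smooth function of $x=(u,v)\in\R^n\times\R$. For $i\in A_j$, set
\[
  L_i:=\frac{q_j}Q\cdot\frac{\sigma_i}{\sum_{l\in A_j}\sigma_l}\le\frac{\sigma_i}{2Q},
  \qquad f_i(x):=L_i\big(\Phi(x)+\ip{z_j}u\big).
\]
Then $f_i$ is $L_i$-smooth and $\sum_iL_i=1$. By \eqref{zfacts}, $f=\Phi$. Also
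$\norm{\nabla f_i(x)}\le\sigma_i$ wherever $\norm{\nabla\Phi(x)}\le r$, because
$r\le Q/4$.

In an admissible step, put $\lambda_t:=\gamma_tL_{I_t}\in[0,2]$, and let $J_t$ be the
group of $I_t$. Then $v_{t+1}=v_t-\lambda_t\partial_v\Phi(x_t)$. Moreover,
\eqref{udyn} holds as long as $\nabla_u\Phi(x_t)=\omega_tu_t$ with
$\omega_t\in[0,1/2]$. We will use that $M(C\eta)\ge M(\eta)/C^2$ for $C\ge1$.

\paragraph{Part (a).}
Take $r:=4000\eps$, $K:=\lfloor\Delta/r^2\rfloor$ and $\delta:=1/1600$. For small
$c$, this $r$ is allowed and $K\ge1$. Put $v_*:=2\pi K+1$. Let $\ell(v)=v$ for
$v\le v_*$, and let $\ell'$ decrease linearly to $0$ on $[v_*,v_*+1]$ and vanish
afterwards. Define $\Phi(x):=r^2\Phi_0(x/r)$, where
\[
  \Phi_0(u,v):=\tfrac14\sqrt{1+\norm u^2}+\tfrac1{16}\chi(u)\sin v-\delta\ell(v),
  \qquad\chi(u):=\frac{\norm u^2}{1+\norm u^2}.
\]
Since $\norm{\nabla\chi}\le1$ and $\norm{\nabla^2\chi}\le2$, the smoothness constant
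of $\Phi$ is at most $\frac14+\frac3{16}+\delta\le1$. We have
$\nabla_u\Phi_0=\omega u$ and
$\partial_v\Phi_0=\frac1{16}\chi(u)\cos v-\delta\ell'(v)$, where
\[
  \omega=\frac1{4\sqrt{1+\norm u^2}}+\frac{\sin v}{8(1+\norm u^2)^2},
  \qquad\text{so}\qquad \frac18\le\omega\sqrt{1+\norm u^2}\le\frac38 .
\]
Hence \eqref{udyn} holds, and $\norm{\nabla\Phi}\le r$ everywhere, so that
$a(x)\le\sigma$ everywhere. With $x_1:=0$, the initial gap is at most
$r^2(\frac1{16}+\delta(v_*+1))\le Kr^2\le\Delta$.

For the rest of this part, measure $u$ and $v$ in units of $r$. We first check that
the gradient is large whenever $v\le v_*$. If $\chi\le8\delta$, then
$|\partial_v\Phi_0|\ge\delta/2$. Otherwise
$\norm{\nabla_u\Phi_0}\ge\sqrt\chi/8\ge\chi/8>\delta$. In both cases
$\norm{\nabla f}\ge r\delta/2>\eps$. The set $\{v\le v_*\}$ is convex, so it remains
to show that the trajectory stays in it.

Consider the windows $[2\pi k-1,2\pi k+1]$ for $k=1,\dots,K$. On them $\cos v\ge1/2$
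and $\ell'=1$. An inside step that starts in a window increases $v$ by at most
$\delta\lambda_t$. An outside step has $\chi\ge1/2$, so if it starts in a window it
increases $v$ by at most $(\delta-\frac1{64})\lambda_t=-24\delta\lambda_t$. Every step
changes $v$ by less than $1$.

Suppose that $v$ exceeds $v_*$ at some time, and fix $k$. Let $t_2$ be the first time
with $v_{t_2}>2\pi k+1$, and let $t_1-1$ be the last earlier time with
$v<2\pi k-1$. The steps $t_1,\dots,t_2-1$ all start in the $k$-th window, and together
they increase $v$ by more than $1$. By Lemma~\ref{lem:tube},
\[
  1\le\delta\big(16(t_2-t_1)/B+20\big),\qquad\text{so}\qquad t_2-t_1\ge B .
\]
The windows are disjoint, so the trajectory has at least $KB$ steps. Finally, $KB$ is
at least a universal constant times $\Delta\eps^{-2}M(\eps)$.

\paragraph{Part (b).}
Now $\mu=1/\kappa\le1/100$. Take $r:=400\sqrt\eps$ and
$\bar v:=r/(126\sqrt\mu)\le D$. Define
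\[
  \Phi(x):=\frac\mu2\norm x^2+\frac18\operatorname{dist}(x,\mathcal C)^2,\qquad
  \mathcal C:=\{(u,v):\norm u\le\sqrt\mu\,v\}.
\]
Since $\mathcal C$ is a closed convex cone, $\Phi$ is $\mu$-strongly convex and
$(\mu+\frac14)$-smooth, with minimizer $x^*=0$. In particular $a(x^*)\le\sigma$. Start
at $x_1:=(0,D)$.

For $v>0$ we have
$\operatorname{dist}(x,\mathcal C)=(\norm u-\sqrt\mu\,v)_+/\sqrt{1+\mu}$. So while
$v_t>0$, equation \eqref{udyn} holds with $\omega_t\in[\mu,\mu+\frac14]$, and
\[
  v_{t+1}=(1-\mu\lambda_t)v_t
  +\frac{\lambda_t\sqrt\mu}{4(1+\mu)}\big(\norm{u_t}-\sqrt\mu\,v_t\big)_+ .
\]
Thus $v_{t+1}\ge(1-2\mu)v_t$, and $v_t$ stays positive.

Suppose $v_t\le\bar v$. An inside step decreases $v$ by at most
$\mu\bar v\lambda_t$. An outside step has
$\norm{u_t}-\sqrt\mu\,v_t\ge125\sqrt\mu\,\bar v$, so it increases $v$ by at least
$24\mu\bar v\lambda_t$.

Let the trajectory have $T\le\kappa B/64$ steps, and suppose that $v_{t_2}<\bar v$.
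Let $t_1-1$ be the last earlier time with $v\ge\bar v$. Then
$v_{t_1}\ge(1-2\mu)\bar v$. Applying Lemma~\ref{lem:tube} to the steps
$t_1,\dots,t_2-1$ gives
\[
  v_{t_2}\ge\bar v\big(1-2\mu-\mu(16T/B+20)\big)\ge\bar v\,(1-0.22-0.25)>\bar v/2 .
\]
So $v\ge\bar v/2$ on the convex hull of the trajectory. There
$f-f^*\ge\mu\bar v^2/8=r^2/(8\cdot126^2)>\eps$. Finally, $B$ is at least a universal
constant times $M(\sqrt\eps)$. \qed

\subsection{Proof of Corollary~\ref{minimax}}
\paragraph{Lower bounds.}
A scheme of expected length at most $T$ uses at most $2T$ steps with probability at
least $1/2$. Apply Theorem~\ref{thm:lb} with $2\eps$ in place of $\eps$. For the
convex row, use part (b) with $\mu=32\eps/D^2$.

\paragraph{Upper bounds.}
All our trajectories are admissible, since $\alpha_iL_i\le1/8$. If $a\le\sigma$, then
$V(b(\sigma,B),a)\le\Psi_B(\sigma)$. By Lemma~\ref{lem:alloc}(c) and \eqref{scaling},
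$\Psi_{CM(\eta)}(\sigma)\le\eta^2/C$ for $C\ge1$.

In the non-convex case, run $K$ guarded rounds with frequencies $b(\sigma,B)$, and
return the start of a uniformly chosen round. By Lemma~\ref{lem:nc},
$\E\norm{\nabla f}^2\le48L\Delta/K+12\Psi_B(\sigma)$. Take
$K=\lceil96L\Delta/\eps^2\rceil$ and $B=24M(\eps)$.

In the convex case, use \eqref{stage} with frequencies $b(\sigma,B)$, where
$R=\lceil80LD^2/\eps\rceil$ and $B=4M(\sqrt{L\eps})$.

In the strongly convex case, use Theorem~\ref{thm:sc} with $\Delta=LD^2/2$. Run
$\lceil\log_8(LD^2/\eps)\rceil$ stages with budget $\max\{2500,N/\kappa\}$. Then
double the budget at each stage until it is at least $288M(\sqrt{L\eps})$. Stage $j$
costs $O(\kappa B_j)$, and summing over the stages gives the claim. \qed

\section{Extension to SGLD}\label{app:sgld}
\subsection{Proof of Theorem~\ref{thm:sgld}}
Let $Z$ be the stationary solution of $dZ_s=-\nabla f(Z_s)\,ds+\sqrt2\,d\xi_s$. Drive
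the algorithm $X$ with the same Brownian motion $\xi$, and couple $X_0$ and $Z_0$
optimally. The points of a round are independent of $Z$ and of the iterate at the
start of that round. Consider one round, with time measured from its start, and put
$V:=V(b(\sigma,B),\sigma)\le\Psi_B(\sigma)$. Let $g_i(s):=\nabla f_i(Z_s)$, and
redefine
\[
  e(s):=\int_0^s\nabla f(Z_{s'})\,ds'-\sum_{j:\,s_j<s}\alpha_{I_j}g_{I_j}(s_j).
\]

\paragraph{Moments.}
Write $G_i:=\E_\pi\norm{\nabla f_i}^2$ and $F_i:=\E_\pi\norm{\nabla^2f_i}_F^2$. The
diffusion is reversible. The spectral theorem and $1-e^{-y}\le y$ therefore give
$\E\norm{g_i(s)-g_i(s')}^2\le2|s-s'|F_i$.

Given $Z$, the vector $e(s)$ is a sum of independent centered terms, one for each
cell of each index. Fix $s\le\tau$ and an index $i$.
\begin{itemize}
\item A cell contained in $[0,s]$ contributes a second moment of
$\frac12\alpha_i^2\E\norm{g_i(U)-g_i(U')}^2\le\alpha_i^3F_i$, where $U$ and $U'$ are
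independent and uniform in the cell. There are at most $\tau/\alpha_i$ such cells, and
none if $b_i<1$.
\item The cell containing $s$ contributes at most $\alpha_i^2\min\{1,b_i\}G_i$.
\end{itemize}
So index $i$ contributes at most
$\tau^2\psi(b_i)(G_i+\tau F_i)\le\tau^2\psi(b_i)\sigma_i^2$, and
$\E\norm{e(s)}^2\le\tau^2V$.

Now condition on the point in one cell of index $i$, and let $s\le\tau$ be that point
or $\tau$. The terms of all other cells remain independent and centered given $Z$.
The term of this cell has second moment at most $4\alpha_i^2G_i$. Hence the
conditional expectation of $\norm{e(s)}^2$ is at most $\tau^2V+4\alpha_i^2\sigma_i^2$.
Summing over cells as in \eqref{palm} shows that \eqref{moments} holds with $4V$ in
place of $V$.

\paragraph{Contraction.}
Let $y_j$ be the iterate just before the $j$-th gradient step, and let
$y_{m+1}:=X_\tau$. Define
\[
  w_j:=y_j-Z_{s_j}-e(s_j),\qquad d_j:=\nabla f_{I_j}(y_j)-g_{I_j}(s_j),\qquad
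  p_j:=\ip{d_j}{y_j-Z_{s_j}} .
\]
The process $X-Z-e$ is constant between visits. So $w_1=X_0-Z_0$ and
$w_{j+1}=w_j-\alpha_{I_j}d_j$. Also $\E\ip{w_1}{e(\tau)}=0$, by conditioning on $X_0$
and $Z$. The derivation of \eqref{descent} thus applies unchanged, with $4V$ in place
of $V$.

Strong convexity gives $p_j\ge\mu_{I_j}\norm{y_j-Z_{s_j}}^2$. Since
$\mu_{I_j}\le L_{I_j}$, inequality \eqref{transfer} holds with $\mathcal D_i(x)$
replaced by $\frac{\mu_i}2\norm{w_1}^2$. The rest of the proof of
Lemma~\ref{lem:cvx} then gives
\[
  \E\norm{X_\tau-Z_\tau}^2\le\Big(1-\frac{\tau\mu}{10}\Big)\E\norm{X_0-Z_0}^2+12\tau^2V .
\]
Iterating over $K$ rounds, with $\tau\mu/10=1/(80\kappa)$ and
$120\tau/\mu=15/(\mu L)$, proves the theorem. \qed

\end{document}
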